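# Dijkstra Monads for Less

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dijkstra monads* index effectful programs by their weakest preconditions. Ahman et al. derive them by translating a monadic language, DM, into a dependent type theory, EMF$^\star$, twice: a continuation-passing style (CPS) translation gives the specification, and an elaboration gives the implementation. Their main theorem, the logical relations lemma, says that the implementation is well typed at the specification.

We give a shorter proof of this theorem. It covers all of DM, including open terms, keeps both translations unchanged, and uses only rules of EMF$^\star$ on which the original proof also relies. We treat the CPS translation as an inclusion of DM in EMF$^\star$, so that the theorem becomes a unary parametricity statement about a single translation. Two small lemmas and one induction on derivations then suffice.

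## 1. Introduction

A weakest precondition (WP) in the sense of Dijkstra (1975) turns a property of a program's result into a condition that guarantees it. The WPs of pure programs compose like continuations:

$$
\begin{aligned}
\tau A &= (A\to\mathsf{Type}_0)\to\mathsf{Type}_0\\
\mathbf{return}\ a &= \lambda p.\ p\ a\\
\mathbf{bind}\ e_1\ \mathbf{to}\ x\ \mathbf{in}\ e_2 &= \lambda p.\ e_1\ (\lambda x.\ e_2\ p)
\end{aligned}
\tag{$\star$}
$$

Ahman et al. (2017) built an extensible effect system for F$^\star$ on this fact. Effects are written in DM, a simply typed language with an abstract monad $\tau$. A term $e$ yields a specification $e^\star$ and an implementation $\underline e$, and the logical relations lemma shows that the two agree at every order.

Their proof keeps both translations in view and connects their variables by a substitution $\mathrm s_\Gamma$. Its main induction rests on four auxiliary results, three by induction on derivations and one by induction on types. We remove much of this apparatus, as follows.

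**One translation instead of two.** If the equations $(\star)$ are read as abbreviations, a DM term already is an EMF$^\star$ term, namely $e^\star$. We let this term keep its variables and give fresh names to those of the implementation. The elaborated context then extends the source context. The substitution $\mathrm s_\Gamma$ disappears, and its typing lemma becomes weakening.

**Data needs no elaboration.** A derivation that ends at a $\tau$-free type contains only judgments at $\tau$-free types, so elaboration copies it unchanged. This observation about the grammar replaces two of the auxiliary inductions.

**One judgment and one arrow.** We treat $\tau A$ as a result type and translate a binding to a list of one or two bindings. The two halves of the theorem become one statement, and the four kinds of computational arrow become one.

### 1.1 Summary of Contributions

1. We restate the logical relations lemma, changing only notation and variable names, as "$e:K$ implies $\underline e:\mathrm F_K\,e$" (§4.3).
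2. We prove it in about a page (§4.4) from the EMF$^\star$ rules listed in §3. The proof includes the well-formedness of the types $\mathrm F_K\,e$, which the original leaves implicit. It uses no lemma of Ahman et al., and neither subject reduction nor normalization.

The outer argument is still an induction on typing derivations, and the naming discipline comes from parametricity translations (Bernardy et al. 2012). The gain is in how little has to be proved around that induction; §5 compares the two proofs.

## 2. An Illustrative Example

Consider the DM term that runs a state update twice:

$$
\mathit{twice}=\lambda f{:}S\to\tau S.\ \lambda s{:}S.\ \mathbf{bind}\ f\,s\ \mathbf{to}\ y\ \mathbf{in}\ f\,y .
$$

Read through $(\star)$, it is the WP transformer $\lambda f\,s\,p.\ f\,s\,(\lambda y.\,f\,y\,p)$. Its elaboration takes the WP $f$ together with an implementation $\hat f$:

$$
\underline{\mathit{twice}}=\lambda f\,\hat f\,s.\ \mathsf{Pure.bind}\ S\ S\ (f\,s)\ (\hat f\,s)\ (\lambda y.\,f\,y)\ (y.\,\hat f\,y).
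$$

The theorem promises the type

$$
f{:}(S\to\tau S)\to\hat f{:}\bigl(s{:}S\to\mathsf{Pure}\ S\ (f\,s)\bigr)\to s{:}S\to\mathsf{Pure}\ S\ (\mathit{twice}\ f\ s).
$$

Checking this takes three kinds of step. The applications $\hat f\,s$ and $\hat f\,y$ have exactly the WPs $f\,s$ and $f\,y$. The abstractions ask for the WP $\mathit{twice}\ f\ s$, which reduces to the body of $\mathit{twice}$. The rule for $\mathsf{Pure.bind}$ supplies a WP that reduces to the same body. The general proof has one group of cases for each kind of step.

## 3. Target: The Pure Fragment of EMF$^\star$

**Syntax.** A computation type $c$ is $\mathsf{Tot}\ t$, abbreviated to $t$, or $\mathsf{Pure}\ t\ w$. Types include $\mathsf{Type}_0$ and are closed under $x{:}t\to c$, products and sums. The universe $\mathsf{Type}_0$ contains the base types and is closed under $\to$, $\times$ and $+$. The type $\mathsf{Pure}\ t\ w$ is well formed when $t:\mathsf{Type}_0$ and $w:\tau t$, with $\tau$ as in $(\star)$; this is rule C-Pure. We write $\pi_i$ for the projections and $\mathsf{in}_i$ for the injections.

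**Reduction.** Reduction includes the $\beta$-rules for functions, pairs and sums. It may occur under a $\lambda$, on either side of an application, and under $\pi_i$. We write $w\approx w'$ if one of the two terms reduces to the other in zero or more steps.

**Typing.** Variables, constants, pairs, projections and injections have their usual rules. Judgments are stable under weakening and renaming. The other rules we need are below. We omit the ambient context and require every type mentioned to be well formed.

$$
\frac{x{:}t\vdash u:c}{\lambda x{:}t.\,u\ :\ x{:}t\to c}\ \text{T-Abs}
\qquad
\frac{u:x{:}t\to c\quad v:t}{u\,v:c[v/x]}\ \text{T-App}
\qquad
\frac{u:c\quad c<:c'}{u:c'}\ \text{T-Sub}
$$

$$
\frac{v:t_1+t_2\qquad x{:}t_i\vdash u_i:t[\mathsf{in}_i\,x/z]\quad(i=1,2)}{\mathsf{case}_{z.t}\ v\ (x.u_1)\,(x.u_2):t[v/z]}\ \text{T-CaseTot}
$$

$$
\frac{v:t_1+t_2\qquad x{:}t_i\vdash u_i:\mathsf{Pure}\ t\ w_i\quad(i=1,2)}{\mathsf{case}\ v\ (x.u_1)\,(x.u_2):\mathsf{Pure}\ t\ \bigl(\mathsf{case}\ v\ (x.w_1)\,(x.w_2)\bigr)}\ \text{T-Case}
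$$

$$
\frac{v:t}{\mathsf{Pure.return}\ t\ v:\mathsf{Pure}\ t\ (\mathit{return}^\star\,t\ v)}\ \text{T-Return}
$$

$$
\frac{u_1:\mathsf{Pure}\ t\ w_1\qquad w_2:t\to\tau t'\qquad x{:}t\vdash u_2:\mathsf{Pure}\ t'\,(w_2\,x)}{\mathsf{Pure.bind}\ t\ t'\,w_1\,u_1\,w_2\,(x.u_2):\mathsf{Pure}\ t'\,(\mathit{bind}^\star\,t\ t'\,w_1\,w_2)}\ \text{T-Bind}
$$

The annotation $z.t$ is dropped when $t$ does not mention $z$. The two combinators, with their evident types, are

$$
\mathit{return}^\star=\lambda X\,x\,p.\ p\,x,
\qquad
\mathit{bind}^\star=\lambda X\,Y\,w_1\,w_2\,p.\ w_1\,(\lambda x.\,w_2\,x\,p).
$$

**Subtyping.** Subtyping is reflexive. It is covariant under $\mathsf{Tot}$, in the codomain of an arrow, and in both components of a product. For $t:\mathsf{Type}_0$ and $w,w':\tau t$ we also have

$$
w\approx w'\quad\Longrightarrow\quad\mathsf{Pure}\ t\ w<:\mathsf{Pure}\ t\ w'.
\tag{Conv}
$$

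This is an instance of rule S-Pure, whose side condition is $\forall p.\ w'\,p\Rightarrow w\,p$. The condition holds because the logic of EMF$^\star$ equates a term with its reducts.

Ahman et al. display only a selection of the rules in their §3. We take the others, notably the two case rules and the covariance of products, in the form in which their Appendix A uses them.

## 4. Dijkstra Monads for Less

### 4.1 Source: The Language DM

The types of DM are divided into *data* types $A$ and *computational* types $K$:

$$
\begin{aligned}
A&::=X\mid b\mid A\to A\mid A+A\mid A\times A &\qquad H&::=A\mid C\\
C&::=H\to K\mid C\times C & T&::=A\mid K\\
K&::=C\mid\tau A
\end{aligned}
$$

In a judgment $\Delta\mid\Gamma\vdash e:T$, the list $\Delta$ declares the type variables $X$, and $\Gamma$ consists of bindings $x{:}H$. We reserve the letter $a$ for terms of data type. A rule applies only if all its types belong to the grammar.

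$$
\frac{x{:}H\in\Gamma}{x:H}\ \text{Var}
\qquad
\frac{a_i:b_i\qquad\kappa:b_1,\dots,b_n\to b}{\kappa(a_1,\dots,a_n):b}\ \text{Const}
\qquad
\frac{a:A_i}{\mathsf{in}_i\,a:A_1+A_2}\ \text{Inj}
$$

$$
\frac{x{:}H\vdash e:T}{\lambda x{:}H.\,e:H\to T}\ \text{Abs}
\qquad
\frac{e_1:H\to T\quad e_2:H}{e_1\,e_2:T}\ \text{App}
\qquad
\frac{e_1:H_1\quad e_2:H_2}{(e_1,e_2):H_1\times H_2}\ \text{Pair}
$$

$$
\frac{e:H_1\times H_2}{\pi_i\,e:H_i}\ \text{Proj}
\qquad
\frac{a:A_1+A_2\qquad x{:}A_i\vdash e_i:T\quad(i=1,2)}{\mathsf{case}\ a\ (x.e_1)\,(x.e_2):T}\ \text{Case}
$$

$$
\frac{a:A}{\mathbf{return}\ a:\tau A}\ \text{Ret}
\qquad
\frac{e_1:\tau A\qquad x{:}A\vdash e_2:\tau A'}{\mathbf{bind}\ e_1\ \mathbf{to}\ x\ \mathbf{in}\ e_2:\tau A'}\ \text{Bind}
$$

This is the original system in lighter notation. Our $e:H$, $e:\tau A$ and $H\to\tau A$ are written there as $e:H\,!\,n$, $e:A\,!\,\tau$ and $H\xrightarrow{\tau}A$, and every other arrow is marked $n$. As in the original, the base types $b$ and the constants $\kappa$, curried, also belong to EMF$^\star$.

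### 4.2 The $\star$-Translation as an Inclusion

The $\star$-translation unfolds the three equations $(\star)$, taking type annotations from the derivation, and changes nothing else. We therefore stop writing it.

**Convention.** *Inside an EMF$^\star$ phrase, a DM type, term or context without an underline stands for its $\star$-translation.*

Let $\underline\Delta$ declare each $X\in\Delta$ at $\mathsf{Type}_0$. Over $\underline\Delta$, every DM type is then a well-formed EMF$^\star$ type, and every data type lies in $\mathsf{Type}_0$.

### 4.3 Elaboration

**Elaboration of types.** Give each source variable $x$ a fresh companion $\hat x$. We define the type $\mathrm F_K\,w$ of implementations of a specification $w$ together with a list of bindings $\langle x{:}H\rangle$:

$$
\begin{aligned}
\mathrm F_{\tau A}\,w&=\mathsf{Pure}\ A\ w &\qquad \langle x{:}A\rangle&=x{:}A\\
\mathrm F_{C_1\times C_2}\,w&=\mathrm F_{C_1}(\pi_1w)\times\mathrm F_{C_2}(\pi_2w) & \langle x{:}C\rangle&=x{:}C,\ \hat x{:}\mathrm F_C\,x\\
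\mathrm F_{H\to K}\,w&=\langle x{:}H\rangle\to\mathrm F_K(w\,x)
\end{aligned}
$$

Arrows and abstractions over a list are iterated. The only free term variables of $\mathrm F_K\,w$ are those of $w$, and $(\mathrm F_K\,w)[v/x]=\mathrm F_K(w[v/x])$. The context $\underline\Gamma$ replaces each binding $x{:}H$ of $\Gamma$ by $\langle x{:}H\rangle$.

**Elaboration of terms.** Elaboration is defined on DM derivations. It copies each term former and recurses on the subterms, with six exceptions:

$$
\begin{array}{rcll}
\underline x&=&\hat x&(x:C)\\[2pt]
\underline{\lambda x{:}C.\,e}&=&\lambda\langle x{:}C\rangle.\,\underline e\\[2pt]
\underline{e_1\,e_2}&=&\underline{e_1}\ e_2\ \underline{e_2}&(e_2:C)\\[2pt]
\underline{\mathsf{case}\ a\,(x.e_1)(x.e_2)}&=&\mathsf{case}_{z.\,\mathrm F_C(\mathsf{case}\ z\,(x.e_1)(x.e_2))}\ \underline a\ (x.\underline{e_1})(x.\underline{e_2})&(e_i:C)\\[2pt]
\underline{\mathbf{return}\ a}&=&\mathsf{Pure.return}\ A\ \underline a&(a:A)\\[2pt]
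\underline{\mathbf{bind}\ e_1\ \mathbf{to}\ x\ \mathbf{in}\ e_2}&=&\mathsf{Pure.bind}\ A\ A'\ e_1\ \underline{e_1}\ (\lambda x{:}A.\,e_2)\ (x.\underline{e_2})&(e_1:\tau A,\ e_2:\tau A')
\end{array}
$$

In particular, $\underline{\lambda x{:}H.\,e}=\lambda\langle x{:}H\rangle.\,\underline e$ for every $H$.

**Theorem 1 (Logical relations lemma; Ahman et al. 2017).** *If $\Delta\mid\Gamma\vdash e:K$ in DM, then the rules of §3 derive*

$$
\underline\Delta,\underline\Gamma\vdash\underline e:\mathrm F_K\,e .
$$

The original statement has two parts:

1. $\Delta\mid\Gamma\vdash e:C\,!\,n$ implies $\underline\Delta,\underline\Gamma\vdash\underline e:\mathrm F_C\,(e^\star\mathrm s_\Gamma)$.
2. $\Delta\mid\Gamma\vdash e:A\,!\,\tau$ implies $\underline\Delta,\underline\Gamma\vdash\underline e:\mathsf{Pure}\ \underline A\ (e^\star\mathrm s_\Gamma)$.

There $\underline A=A^\star$, a binding $x{:}C$ is elaborated to $x^w{:}C^\star,\ x{:}\mathrm F_C\,x^w$, and $\mathrm s_\Gamma$ replaces each such $x$ by $x^w$. Rename every pair $(x^w,x)$ to $(x,\hat x)$. This invertible renaming takes $e^\star\mathrm s_\Gamma$ to $e^\star$, and takes the original contexts and elaboration clauses to those above. Parts 1 and 2 are thus exactly the cases $K=C$ and $K=\tau A$ of Theorem 1.

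### 4.4 Proof of the Logical Relations Lemma

We need one fact about $\mathrm F$ and one about source terms.

**Lemma 2 (Conversion).** *In a well-formed context extending $\underline\Delta$, let $w:K$. Then $\mathrm F_K\,w$ is well formed. If also $w':K$ and $w\approx w'$, then $\mathrm F_K\,w<:\mathrm F_K\,w'$.*

*Proof.* By induction on $K$.

For $\tau A$, the two claims are C-Pure and (Conv).

For $C_1\times C_2$, apply the induction hypothesis to $\pi_iw\approx\pi_iw'$, and use formation and covariance of products.

For $H\to K'$, the bindings $\langle x{:}H\rangle$ are well formed, by the induction hypothesis at $x:H$ if $H$ is computational. They are the same on both sides. Under them, apply the induction hypothesis to $w\,x\approx w'\,x$, and use formation and covariance of arrows. ∎

**Lemma 3 (Inclusion).** *Let $\Delta\mid\Gamma\vdash e:T$ in DM.*

1. *In EMF$^\star$, $\underline\Delta,\underline\Gamma\vdash e:T$.*
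2. *If $T$ is a data type, then $\underline e$ and $e$ are the same EMF$^\star$ term.*

*Proof.* (1) Every DM rule is valid in EMF$^\star$. Only Ret and Bind involve an abbreviation for a term, and they follow by T-Abs from

$$
p{:}A\to\mathsf{Type}_0\vdash p\,a:\mathsf{Type}_0,
\qquad
p{:}A'\to\mathsf{Type}_0\vdash e_1\,(\lambda x{:}A.\,e_2\,p):\mathsf{Type}_0 .
$$

Hence $\underline\Delta,\Gamma\vdash e:T$. Now weaken by the bindings $\hat x{:}\mathrm F_C\,x$, which are well formed by Lemma 2.

(2) If the conclusion of a rule has a data type, so do all its premises. This is immediate except for App and Proj. For those, the grammar allows a data codomain only in $A\to A'$, and a data component only in $A\times A'$. So every judgment in the derivation of $e$ has a data type. Each of the six exceptions involves a judgment of computational type, so none applies. ∎

**Proof of Theorem 1.** By induction on the derivation of $e:K$. For a premise $a:A$ of data type, Lemma 3 gives $\underline a=a:A$, and we write $a$ for both. For any other premise $e_i:K_i$, the induction hypothesis gives $\underline{e_i}:\mathrm F_{K_i}\,e_i$ in the elaborated context of that premise.

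Every specification below is built from variables, subterms of $e$, $\mathit{return}^\star$ and $\mathit{bind}^\star$, and is well typed by Lemma 3(1). By Lemma 2, the types we write are therefore well formed, and T-Sub lets us replace $\mathrm F\,w$ by $\mathrm F\,w'$ whenever $w\approx w'$. The last rule cannot be Const or Inj, since these conclude at data types.

*1. Rules that need no conversion.*

- **(Var)** The binding $\hat x{:}\mathrm F_C\,x$ is in $\underline\Gamma$.
- **(Proj)** From $\underline{e_1}:\mathrm F_{C_1}(\pi_1e_1)\times\mathrm F_{C_2}(\pi_2e_1)$ we get $\pi_i\,\underline{e_1}:\mathrm F_{C_i}(\pi_ie_1)$.
- **(App)** We have $\underline{e_1}:\langle x{:}H\rangle\to\mathrm F_K(e_1\,x)$. Apply it to $e_2:H$ and then, if $H$ is computational, to $\underline{e_2}:\mathrm F_H\,e_2$. The result is $\underline{e_1\,e_2}$, and its type is $\mathrm F_K(e_1\,e_2)$.
- **(Case, at $\tau A$)** We have $\underline{e_i}:\mathsf{Pure}\ A\ e_i$, and T-Case gives $\underline e:\mathsf{Pure}\ A\ e$.

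*2. Rules whose premises need one $\beta$-step.*

- **(Abs)** Here $e=\lambda x{:}H.\,e_1$ and $e\,x\longrightarrow e_1$. So $\underline{e_1}:\mathrm F_{K_1}(e\,x)$ under the bindings $\langle x{:}H\rangle$. Abstracting them gives $\underline e:\mathrm F_{H\to K_1}\,e$.
- **(Pair)** Here $e=(e_1,e_2)$ and $\pi_ie\longrightarrow e_i$. So $\underline{e_i}:\mathrm F_{C_i}(\pi_ie)$, and pairing gives $\underline e:\mathrm F_{C_1\times C_2}\,e$.
- **(Case, at $C$)** Let $w=\mathsf{case}\ z\ (x.e_1)(x.e_2)$, so that $e=w[a/z]$ and $w[\mathsf{in}_i\,x/z]\longrightarrow e_i$. Then $\underline{e_i}:(\mathrm F_C\,w)[\mathsf{in}_i\,x/z]$, and T-CaseTot gives $\underline e:(\mathrm F_C\,w)[a/z]=\mathrm F_C\,e$.

*3. Monadic rules, whose computed WP reduces to $e$.*

- **(Ret)** T-Return gives $\underline e$ the WP $\mathit{return}^\star A\ a$, which reduces to $\lambda p.\,p\,a=e$.
- **(Bind)** Let $w_2=\lambda x{:}A.\,e_2$. Since $w_2\,x\longrightarrow e_2$, we have $\underline{e_2}:\mathsf{Pure}\ A'\,(w_2\,x)$. Together with $\underline{e_1}:\mathsf{Pure}\ A\ e_1$, T-Bind gives $\underline e$ the WP

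$$
\mathit{bind}^\star A\ A'\,e_1\,w_2\ \longrightarrow^*\ \lambda p.\,e_1\,(\lambda x.\,w_2\,x\,p)\ \longrightarrow\ \lambda p.\,e_1\,(\lambda x.\,e_2\,p)\ =\ e .
$$

This covers all the rules. ∎

## 5. Related Work

**The original proof.** The theorem, both translations and the plan of inducting on the DM derivation are due to Ahman et al. (2017). Their Appendix A is the only earlier proof of this statement that we know. Our lemmas have counterparts there:

| Obligation | Ahman et al. | Here |
|---|---|---|
| Specifications are well typed | A lemma for $\Gamma^\star$, and another for $\underline\Gamma$ under $\mathrm s_\Gamma$ | Two rules checked, then weakening |
| The translations agree on data | An induction with six groups of cases | A closure property of the grammar |
| Elaborated data is well typed | An induction with five groups of cases | No separate proof |
| $\mathrm F$ respects conversion | Five cases, for provable equality | Three cases, for reduction, which suffices |
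| Main induction | Two joint statements, eleven cases, with $\mathrm s_\Gamma$ tracked under binders | One statement, nine cases, no $\mathrm s_\Gamma$ |

**Parametricity.** The form of Theorem 1, and the doubling of $x$ into $x$ and $\hat x$, follow the unary parametricity translations of Bernardy et al. (2012) and Bernardy and Lasson (2011). Kolomatskaia and Shulman (2023) also translate lists of bindings while leaving some variables undoubled. Schaefer et al. (2026) obtain fundamental lemmas as sections of displayed categories, treating syntax up to $\beta\eta$-equality. We invoke none of these theorems: Theorem 1 concerns a particular annotated term in a calculus with computation types and subtyping.

**Monads, continuations and predicate transformers.** Treating $\tau$ as a type former goes back to Moggi (1991), and Hatcliff and Danvy (1994) factor CPS translations through his metalanguage. Ahman et al. themselves describe $\star$ as interpreting $\tau$ by continuations. Maillard et al. (2019) develop this view in SM, a successor of DM that defines monad transformers and has its own logical relation. The link between WPs and continuations appears at first order in Jensen (1978). Kura (2023) proves a semantic version for a higher-order language with algebraic operations and recursion.

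## 6. Taking Stock

Once a DM term is read as its own specification, the logical relations lemma amounts to replaying its typing derivation in EMF$^\star$, with a few $\beta$-steps in the WPs. The logic of EMF$^\star$ enters only through (Conv).

We have not revisited the other results of Ahman et al., such as monotonicity, conjunctivity and the simulation of primitive state. The proof does locate one obstacle to enlarging DM. With functions of type $C\to A$, or with mixed pairs, a data term could contain a computation, and Lemma 3(2) would fail. Such an extension would need a different treatment of data.
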